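# Node Regression on Irregular Latent Domains: When One-Hop Averaging Cannot Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gjorgjevski, Keriven, Barthelmé and De Castro showed that averaging the labels of a node's neighbors in a latent position graph has risk $O(h^{2a}+1/(n\alpha h^d))$. They asked for which length-scales $h$ another estimator reaches the classical rate $n^{-2a/(2a+d)}$. We show that, under the hypotheses of their bound, the minimax risk is of order $h^{2a}+1/(nh^d)$, plus a term exponentially small in the degree. For constant $\alpha$, one-hop averaging is therefore optimal at every length-scale.

The obstruction is the shape of the latent domain, and we study how far it persists. For a fixed, known model, it survives up to a factor $\omega(n)$ if and only if $\sum\omega(n)/n<\infty$. For domains connected at scale $h$, the minimax rate is $h^{2a}+(nh^{d-1})^{-2a/(2a+1)}$. In every dimension $d\ge2$, the classical rate can fail even on domains homeomorphic to a ball.

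## 1 Introduction

Consider a graph on $n+1$ nodes with hidden positions $x_i\in\mathbb R^d$. Two nodes within a length-scale $h$ of each other are joined with probability of order $\alpha$. The first $n$ nodes carry noisy values of an $a$-Hölder function $f$, and the task is to predict $f(x_{n+1})$.

The Graphical Nadaraya–Watson estimator (GNW) returns the mean label of the neighbors. Gjorgjevski et al. (2024, "Risk bound 1") prove that

$$\mathcal R(\hat f_{\rm GNW})\lesssim h^{2a}+\frac1{n\alpha h^d}.\tag{1}$$

For $\alpha=1$, this is the classical rate only when $h\asymp\tau_\star:=n^{-1/(2a+d)}$. By estimating latent distances first, they recover that rate in parts of the *under-averaging* regime $h\ll\tau_\star$ and the *over-averaging* regime $h\gg\tau_\star$. They leave minimax lower bounds open.

Those improvements rely on distance estimates for convex domains or the circle. The bound (1) asks much less: the domain need only fill a fixed fraction of each small ball centered in it. With observed positions, that suffices for the classical rate. We show that with hidden positions it does not, using three families of domains.

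**Islands.** On a union of small separated cubes, no estimator beats (1) with $\alpha=1$, at any length-scale (Theorem 11). A single model can do this for all large $n$ with a loss of $(\log n)^{1+\varepsilon}$. In the under-averaging regime, no single model can do it with a loss of only $\log n$ (Theorem 12).

**Necklaces.** If the domain is connected at scale $h$, the rate improves to a one-dimensional rate with sample size $nh^{d-1}$, and no further (Theorem 13).

**Springs.** A solid connected domain is harder to deform unnoticed, because the edges measure its local geometry. A spring, however, extends a long way while its short distances barely change. This rules out the classical rate on topological balls (Theorem 14).

The table lists the minimax risks for $\alpha=1$, $h\le\tau_\star$ and $nh^d\gg\log n$. The last column takes $d=2$, $a=1$ and $nh^2=\log^2n$, and omits logarithmic factors next to powers of $n$.

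| Domains | Minimax risk | Example |
|---|---|---|
| all those allowed in (1) | $1/(nh^d)$ | $1/\log^2n$ |
| connected at scale $h$ | $(nh^{d-1})^{-2a/(2a+1)}$ | $n^{-1/3}$ |
| homeomorphic to a ball, $d\ge2$ | at least $\big(h^4/(nh^d)^5\big)^{a/(3a+2)}$ | between $n^{-2/5}$ and $n^{-1/3}$ |
| convex (for comparison) | $n^{-2a/(2a+d)}$ | $n^{-1/2}$ |

All our upper bounds come from one averaging estimator, which estimates no distances. It also removes the factor $1/\alpha$ from (1) once degrees exceed a multiple of $\log n$.

### 1.1 Framework and Notation

The positions $x_1,\dots,x_{n+1}$ are i.i.d. with density $p$ and support $Q\subset\mathbb R^d$. Nodes $i<j$ are joined when

$$U_{ij}\le\alpha K(\|x_i-x_j\|/h),$$

where the $U_{ij}$ are independent and uniform on $[0,1]$, and $0<\alpha\le1$. We observe the graph and $y_i=f(x_i)+\epsilon_i$ for $i\le n$. The positions, the $U_{ij}$ and the noise are mutually independent.

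The following are the hypotheses of (1), with the outer radius of the kernel absorbed into $h$.

**Assumption 1 (Labels).** On $Q$, we have $|f|\le B$ and $|f(x)-f(z)|\le L\|x-z\|^a$, where $0<a\le1$. The $\epsilon_i$ are independent and centered, with variance at most $\sigma^2$.

**Assumption 2 (Kernel).** $K(0)=1$ and $\frac12\mathbb I[t\le M]\le K(t)\le\mathbb I[t\le1]$.

**Assumption 3 (Domain).** On $Q$, we have $p\ge p_0$. For $x\in Q$ and $r\le r_0$, we have $\operatorname{vol}(Q\cap B_r(x))\ge c_0\operatorname{vol}(B_r(x))$.

The constants in these assumptions are fixed and positive. The symbols $c,C,\lesssim,\asymp$ may depend on them and on $d$, but never on $n,h,\alpha$. We write

$$N=nh^d,\qquad D=\alpha N,$$

and assume that $N\ge1$ and that $h$ is below a small constant. The first coordinate of $x$ is $x^{(1)}$. The *hard kernel* is $K(t)=\mathbb I[t\le1]$.

By Assumption 3, a ball of radius $r\le1$ centered in $Q$ has probability $\gtrsim r^d$. Hence

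$$\text{every $r$-separated subset of $Q$ has }\lesssim r^{-d}\text{ points.}\tag{2}$$

In particular, $Q$ is compact.

### 1.2 Risks and Classes of Models

An estimator is a function of the graph and the labels. Its risk, and the minimax risk over a class $\mathcal C$ of models, are

$$\mathcal R(\hat f)=\mathbb E\big(\hat f-f(x_{n+1})\big)^2,\qquad\mathcal R^*(\mathcal C)=\inf_{\hat f}\sup_{\mathcal C}\mathcal R(\hat f).$$

A *chain* is a finite sequence of points of $Q$ whose steps have length at most $Mh/2$. We consider three nested classes:

- $\mathcal P$ contains all models satisfying Assumptions 1–3.
- $\mathcal P_{\rm chain}$ contains those in which any two points of $Q$ are joined by a chain.
- $\mathcal P_{\rm ball}$ contains those in which $Q$ is homeomorphic to a closed ball.

For the lower bounds, we take $r_0\le1$ and take $c_0,p_0$ below a threshold depending only on $d$ and $M$. Those bounds use $\mathcal N(0,\sigma^2)$ noise, and allow the estimator to know $h$, $\alpha$ and $K$.

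### 1.3 Related work

The closest work is Gjorgjevski et al. (2024), which builds on Gjorgjevski (2023). It uses the distance and position estimates of Arias-Castro et al. (2021), Dani et al. (2021) and Giraud et al. (2021). Keriven and Viegas (2026) show that learning on a latent position graph is at least as hard as learning from the positions. Our bounds exhibit polynomial gaps between the two problems.

Green et al. (2021) and Rosa and Rousseau (2025) obtain optimal rates on graphs built from observed covariates. The lower bounds of Kirichenko and van Zanten (2018) concern smoothness defined by a graph Laplacian. Here smoothness is Euclidean, so nodes far apart in the graph may have close values of $f$. We must show that no estimator can exploit this.

Two ideas in our examples have appeared in distance estimation. Huang et al. (2026) observe that distances between separated components are not identifiable. Arias-Castro et al. (2021) prove a lower bound by sliding points along a line without changing the graph. Our deformations must also go undetected by the labels, and must respect Assumption 3 at all scales. The springs bend according to the classical Euler–Bernoulli beam model.

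### 1.4 Outline

Section 2 defines the estimator and bounds its risk on an arbitrary domain. Section 3 gives the lower bounds and the resulting rates. Proofs not given in the text are in the Appendix.

## 2 The Widest Local Average (WLA) estimator

A *drawing* of a graph assigns Euclidean vectors $u_i$ to its nodes so that $\|u_i-u_j\|\le1$ on every edge. Almost surely, $(x_i/h)$ is a drawing of the observed graph. We do not know which drawing it is, so we ask for weights that are local in all of them.

Fix an integer $k\ge1$. Let $\mathcal W_k$ be the set of row-stochastic matrices $W$ of order $n+1$ such that

$$\frac1{n+1}\sum_{i,j}W_{ij}\|u_i-u_j\|^2\le(3000k)^2\quad\text{for every drawing }u.\tag{3}$$

This set is compact and convex, and it contains the identity. It therefore has a unique element $W^*$ of least Frobenius norm. We define

$$\hat f_k=\sum_{j\le n}W^*_{n+1,j}\,y_j.$$

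Checking (3) is a semidefinite program of the type used in maximum variance unfolding (Sun et al., 2006). We have not optimized the numerical constants.

The domain enters the analysis through its *chain covering number* $\mathcal N_Q(k)$. This is the least number of points of $Q$ from which all of $Q$ can be reached by chains of at most $k$ steps.

### 2.1 A Variance Bound

**Theorem 4 (Variance bound).** *Under Assumptions 2 and 3,*
$$\mathbb E\|W^*\|_F^2\le\mathcal N_Q(k)+Cne^{-cD}.$$

Call a set $S$ of nodes *$\rho$-tight* if every drawing has a center $\bar u$ with
$$\sum_{i\in S}\|u_i-\bar u\|^2\le\rho^2|S|.$$
This is a vector-valued form of the spread constant of Alon et al. (1998). A sparse random graph has large diameter, but most of it is tight with an absolute constant.

**Lemma 5 (Tight core).** *Consider an Erdős–Rényi graph $G(m,q)$ with $\Delta=mq\ge64$. One can select a $520$-tight set $\mathsf C$, either empty or of size at least $m/2$, such that*
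$$\mathbb E(m-|\mathsf C|)\le8me^{-\Delta/32}.$$

**Proof of Theorem 4.** Since $\|W^*\|_F^2\le n+1$, we may assume that $D$ exceeds a large constant.

Suppose the nodes are partitioned into $2000k$-tight sets. The matrix that averages within each part satisfies (3), because $2\cdot2000^2\le3000^2$. Its squared Frobenius norm is the number of parts. It thus suffices to construct such a partition with few parts, and we may use the latent positions to do so.

*Cells.* Put $r=Mh/8$, and divide $Q$ into the Voronoi cells of a maximal $r$-separated set. Each cell has diameter at most $2r$ and probability $\gtrsim h^d$. There are $\lesssim h^{-d}\le n$ cells.

Call two cells adjacent if they contain points within $4r$ of each other. Nodes in equal or adjacent cells are within distance $Mh$, so they are joined whenever $U_{ij}\le q:=\alpha/2$. We use only these edges.

*Cores.* Call a cell populated if it holds at least half its expected number of nodes. By Chernoff's bound, this fails with probability at most $e^{-cD}$. The expected number of nodes in unpopulated cells is therefore at most $ne^{-cD}$.

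Given the positions, a populated cell with $m$ nodes carries a copy of $G(m,q)$ with $mq\gtrsim D$. Give it the core from Lemma 5, and give the other cells empty cores. Each core is empty with probability $\lesssim e^{-cD}$, and on average $\lesssim ne^{-cD}$ nodes lie outside the cores.

*Links.* Take adjacent populated cells with $m\le m'$ nodes. Call them linked if there is an edge between every set of at least $m/4$ nodes of the first and every set of at least $m'/4$ nodes of the second. This fails with probability at most
$$2^{2m'}e^{-qmm'/16}\le e^{-qm/32}.$$

By Markov's inequality, in any drawing at least half of a core lies within $736$ of its center. So if two linked cells have nonempty cores, their centers are within $1473$ of each other.

*The partition.* The adjacency graph of the cells has a spanning forest with at most $\mathcal N_Q(k)$ trees, each of depth at most $k$. Delete every forest edge except those between linked cells with nonempty cores. Each deletion adds one tree, and the expected number of deletions is $\lesssim ne^{-cD}$.

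By Minkowski's inequality, the union of the cores in each remaining tree is $(520+1473k)$-tight, hence $2000k$-tight. These unions, with singletons for all other nodes, form the required partition. ∎

### 2.2 Bias and Risk of WLA

**Theorem 6 (Risk bound).** *Under Assumptions 1–3, for every $k\ge1$,*
$$\mathcal R(\hat f_k)\lesssim(kh)^{2a}+\frac{\mathcal N_Q(k)}n+e^{-cD}.$$

To estimate the covering number, we use the volume of a shell around the domain:
$$w_Q(h)=\operatorname{vol}\{z:\ Mh/16\le\operatorname{dist}(z,Q)\le3Mh/16\}.$$

**Lemma 7 (Chain covering bounds).** *Under Assumption 3:*

1. *$\mathcal N_Q(1)\lesssim h^{-d}$.*
2. *If any two points of $Q$ are joined by a chain, then $\mathcal N_Q(k)\lesssim1+h^{-d}/k$.*
3. *In general, $\mathcal N_Q(k)\lesssim1+(kh)^{-d}+w_Q(h)h^{-d}$. The last term can be dropped if $Q$ is convex.*

Taking $k=\lceil\tau_\star/h\rceil$ in part 3 gives

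$$\mathcal R(\hat f_k)\lesssim n^{-\frac{2a}{2a+d}}+\frac{w_Q(h)}N+e^{-cD}\qquad\text{for }h\le\tau_\star.\tag{4}$$

The middle term is absent for convex domains.

## 3 Lower bounds from deformations of the domain

### 3.1 Two general bounds

We keep $f$ fixed and move pieces of the domain. Let $\mu$ be a probability measure, let $Z_1,\dots,Z_S$ be disjoint sets, and let $T$ be a measurable map. For $\theta\in\{0,1\}^S$, let $T_\theta$ equal $T$ on those $Z_s$ with $\theta_s=1$, and the identity elsewhere.

In model $\theta$, the positions are $T_\theta z_i$, where the $z_i$ are i.i.d. with law $\mu$. Let $E_\theta(z,z')$ be the Bernoulli law of an edge between $T_\theta z$ and $T_\theta z'$. Write $\theta^s$ for $\theta$ with coordinate $s$ flipped, and put $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The next lemma is an instance of Assouad's method (Tsybakov, 2009).

**Lemma 8 (Deformation lemma).** *Suppose that for all $s$, all $\theta$ and all $z\in Z_s$,*

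$$n\mu(Z_s)\big(f(Tz)-f(z)\big)^2\le\sigma^2/2,\tag{5}$$

$$n\big(1+n\mu(Z_s)\big)\int H^2\big(E_\theta(z,z'),E_{\theta^s}(z,z')\big)\,d\mu(z')\le1/8.\tag{6}$$

*Then every estimator has, in some model $\theta$, risk at least*
$$\frac18\int_{\bigcup_sZ_s}(f\circ T-f)^2\,d\mu.$$

Isolated nodes account for the exponential term.

**Lemma 9 (Isolated nodes).** *$\mathcal R^*(\mathcal P_{\rm ball})\gtrsim e^{-CD}$.*

### 3.2 Islands

Tile $[0,1]^d$, up to a null set, by dyadic cubes of possibly different sizes. The *island* of a tile is the concentric closed cube scaled by $\gamma=1/(8\sqrt d)$. Let $Q$ be the closure of the union of the islands, and let $p$ be uniform on $Q$. Use the hard kernel and

$$f(x)=\kappa\big(x^{(1)}+\operatorname{dist}(x,Q^c)^a\big),\qquad\kappa=\min(L,B)/2.$$

**Proposition 10 (Island bound).** *For every tiling, this model belongs to $\mathcal P$. Let $\ell$ be the power of two in $[4h,8h)$. Suppose that $I\times[0,1]^{d-1}$ is tiled by cubes of side $\ell$, where $I$ is a dyadic interval of length $t\ge2\ell$. Then every estimator, even one that knows $p$ and $f$, satisfies*
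$$\mathcal R(\hat f)\gtrsim t\big(h^{2a}+\min(t^2,1/N)\big).$$

The first term is the cost of not knowing where the node lies in its island. The second is the cost of not knowing which island it lies in.

**Theorem 11 (Minimax risk).**
$$h^{2a}+\frac1{nh^d}+e^{-CD}\ \lesssim\ \mathcal R^*(\mathcal P)\ \lesssim\ h^{2a}+\frac1{nh^d}+e^{-cD}.$$
*The upper bound is attained by $\hat f_1$, which uses no parameter of the model.*

**Proof.** For the lower bound, use Proposition 10 with $t=1$, and Lemma 9. For the upper bound, use Theorem 6 and part 1 of Lemma 7. ∎

For $\alpha\asymp1$, comparison with (1) shows that GNW is minimax at every length-scale. The classical rate is then attainable over $\mathcal P$ if and only if $h\asymp\tau_\star$. For small $\alpha$, the term $1/D$ in (1) can be replaced by $1/N+e^{-cD}$.

The worst domain in Theorem 11 depends on $h$. A fixed domain has only a finite volume of holes to share among all scales, and this gives an exact criterion.

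**Theorem 12 (Series test for a fixed model).** *Let $\omega$ be a positive nonincreasing sequence. Take $\alpha=1$ and $h=n^{-\beta}$.*

1. *If $\sum_n\omega(n)/n<\infty$, there is one model in $\mathcal P$, independent of $n$ and $\beta$, such that for every $\beta\in(0,1/d)$ and all large $n$,*
$$\inf_{\hat f}\mathcal R(\hat f)\gtrsim\omega(n)\Big(h^{2a}+\frac1{nh^d}\Big).$$
2. *If $\sum_n\omega(n)/n=\infty$ and $\frac1{2a+d}<\beta<\frac1d$, then every fixed model in $\mathcal P$ satisfies, with $k=\lceil\tau_\star/h\rceil$,*
$$\liminf_{n\to\infty}\frac{nh^d\,\mathcal R(\hat f_k)}{\omega(n)}=0.$$

### 3.3 Necklaces

Islands produce a disconnected graph. In $\mathcal P_{\rm chain}$ one can always average farther along the graph, but possibly in one direction only.

**Theorem 13 (Domains connected at scale $h$).**
$$h^{2a}+(nh^{d-1})^{-\frac{2a}{2a+1}}+e^{-CD}\ \lesssim\ \mathcal R^*(\mathcal P_{\rm chain})\ \lesssim\ h^{2a}+(nh^{d-1})^{-\frac{2a}{2a+1}}+e^{-cD}.$$

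The middle term is the classical rate multiplied by $(\tau_\star/h)^{2a(d-1)/(2a+1)}$. This form of connectivity therefore repairs under-averaging only when $d=1$. The lower bound uses parallel strings of beads that slide independently.

### 3.4 Springs

**Theorem 14 (Domains homeomorphic to a ball).** *Let $d\ge2$. Fix a kernel satisfying Assumption 2 for which $\sqrt K$ and $\sqrt{1-K}$ are Lipschitz. If $D\ge1$ and $\alpha N^5h^{6a}\le1$, then*
$$\mathcal R^*(\mathcal P_{\rm ball})\gtrsim\Big(\frac{h^4}{\alpha N^5}\Big)^{\frac a{3a+2}},$$
*even among models with this kernel. The constants, including the upper limit on $h$, may depend on $K$.*

An example is $K(t)=(1-t^2)_+^2$, with $M\le1/2$. If the last hypothesis fails, the right side is below $h^{2a}$. For $h\le\tau_\star$, the inequality then follows from the classical lower bound on the cube.

Take $\alpha=1$ and $N=n^\nu$, so that under-averaging means $\nu<\frac{2a}{2a+d}$. The bound exceeds the classical rate by a power of $n$ whenever

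$$\nu<\frac{3d-4}{5d-4}\cdot\frac{2a}{2a+d}.$$

This is the lowest third of the under-averaging range in the plane, and a larger share in higher dimensions.

The proof rests on one geometric fact. Deflecting a beam of length $b$ and unit thickness by one unit changes its short distances by only $O(b^{-2})$. In a spring, the deflections of successive beams add up.

## 4 Conclusion

Under its own hypotheses, the bound (1) can be improved in its dependence on $\alpha$, but not in its dependence on $n$ and $h$. Gains from distance estimation need further assumptions, and connectedness of the domain is not enough for the classical rate.

Three points remain open. We have no matching upper bound for Theorem 14, so the rate on $\mathcal P_{\rm ball}$ is only bracketed by Theorems 13 and 14. Our lower bound $h^{2a}$ uses the hard kernel, and we do not claim it for each individual kernel. Finally, we have not identified the constant in the exponential term.

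## Appendix: Proofs

### A. WLA additional results

**Proof of Lemma 5.** We use a standard pruning argument for finding expanders; see Krivelevich (2019). Write $e(S)$ for the number of edges inside $S$, and $e(S,S')$ for the number between two disjoint sets.

Let $R$ be a largest set with $|R|\le3m/4$ and $e(R,R^c)\le\Delta|R|/8$. A fixed set of size $t\le3m/4$ has on average at least $t\Delta/4$ outgoing edges. By Chernoff's bound, it qualifies with probability at most $e^{-t\Delta/32}$. Hence
$$\mathbb Ee^{|R|}\le\sum_t\binom mt e^{t-t\Delta/32}\le\exp\big(em\,e^{-\Delta/32}\big).$$
Jensen's inequality gives $\mathbb E|R|\le em\,e^{-\Delta/32}$.

Let $F$ be the event that $e(S)\le4\Delta|S|$ for all $S$. A binomial variable $X$ satisfies $\mathbb P(X\ge u)\le(e\,\mathbb EX/u)^u$, so
$$\mathbb P(F^c)\le\sum_{t=1}^m\Big(\frac{em}t\Big)^t\Big(\frac{et}{8m}\Big)^{4\Delta t}\le\sum_{t\ge1}e^{(1-4\Delta)t}\le2e^{-3\Delta}.$$

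Set $\mathsf C=R^c$ if $F$ holds and $|R|\le m/2$, and set $\mathsf C=\emptyset$ otherwise. Then $m-|\mathsf C|\le2|R|+m\mathbb I[F^c]$, which gives the bound on the expectation.

Suppose $\mathsf C\ne\emptyset$, and let $S\subset\mathsf C$ satisfy $0<|S|\le|\mathsf C|/2$. Since $|S\cup R|\le3m/4$, the maximality of $R$ gives
$$e(S\cup R,\mathsf C\setminus S)>\Delta(|S|+|R|)/8.$$
Therefore $e(S,\mathsf C\setminus S)>\Delta|S|/8$. In the graph induced on $\mathsf C$, every degree is thus at least $\Delta/8$, and
$$\sum_{i\in S}\deg i=2e(S)+e(S,\mathsf C\setminus S)\le65\,e(S,\mathsf C\setminus S).$$
Its conductance $\Phi$ is consequently at least $1/65$.

Cheeger's inequality (Chung, 1997, Theorem 2.2), applied to each coordinate, states that
$$\frac{\Phi^2}2\sum_i\deg(i)\,\|u_i-\bar u\|^2\le\sum_{\text{edges }ij}\|u_i-u_j\|^2,$$
where $\bar u$ is the degree-weighted mean. For a drawing, the right side is at most $4\Delta|\mathsf C|$. Hence
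$$\sum_{i\in\mathsf C}\|u_i-\bar u\|^2\le64\cdot65^2|\mathsf C|=520^2|\mathsf C|.\qquad∎$$

**Proof of Theorem 6.** With $i=n+1$, the error equals
$$\sum_{j\le n+1}W^*_{ij}\big(f(x_j)-f(x_i)\big)-W^*_{ii}f(x_i)+\sum_{j\le n}W^*_{ij}\epsilon_j.$$
Its second moment over the noise is at most
$$2L^2\sum_jW^*_{ij}\|x_i-x_j\|^{2a}+(2B^2+\sigma^2)\sum_j(W^*_{ij})^2.$$

By uniqueness, $W^*$ is equivariant under relabeling of the nodes. The expectation of the last display is therefore the same for every $i$, and we may average over $i$.

By Jensen's inequality and (3) with $u_i=x_i/h$, the first term averages to at most $2L^2(3000kh)^{2a}$. Theorem 4 bounds the second. ∎

**Proof of Lemma 7.** Part 1 follows from (2).

For part 2, take a maximal set of points that are pairwise more than $k$ steps apart. Its size is at least $\mathcal N_Q(k)$. If it has more than one point, follow a shortest chain from each point to another one, and keep the points with even index at most $(k-1)/2$.

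Each chain contributes at least $k/4$ points. Any two kept points are at least two steps apart, hence at distance greater than $Mh/2$. Now apply (2).

For part 3, put $r=Mh/8$ and $\Sigma=\{z:\operatorname{dist}(z,Q)=r\}$. Choose a maximal $r$-separated subset of $\Sigma$. The balls of radius $r/2$ around its points are disjoint and lie in the shell, so it has $\lesssim w_Q(h)h^{-d}$ points. As centers, take a nearest point of $Q$ to each of them, together with a $kr$-net of $Q$ of size $\lesssim1+(kh)^{-d}$.

From $x\in Q$, follow the segment to a net point within distance $kr$, stopping at the first visit to $\Sigma$ if there is one. The portion traveled stays within $r$ of $Q$ and ends within $2r$ of a center. Cut it into $k$ equal pieces. Move the intermediate points to nearest points of $Q$, and move the last point to that center. Every step now has length at most $4r=Mh/2$.

If $Q$ is convex, the segment never meets $\Sigma$, so the net alone suffices. ∎

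### B. General bounds and islands

**Proof of Lemma 8.** Choose $\theta$ uniformly. Condition on all the $z_i$ and, when $z_{n+1}=z\in Z_s$, on all coordinates of $\theta$ except $\theta_s$. The data then follow one of two equally likely product laws $P_0,P_1$.

Since $(y-u)^2+(y-v)^2\ge(u-v)^2/2$, the conditional risk is at least
$$\tfrac14\big(f(Tz)-f(z)\big)^2\big(1-\mathrm{TV}(P_0,P_1)\big).$$

We have $\mathrm{TV}\le H$, and $H^2$ is subadditive over products. Average $H^2(P_0,P_1)$ over $z_1,\dots,z_n$.

- Two Gaussians of variance $\sigma^2$ with means $u,v$ have $H^2\le(u-v)^2/(4\sigma^2)$. By (5), the labels contribute at most $1/8$.
- Only pairs with an endpoint in $Z_s$ can change their edge law. By (6), they contribute at most $1/8$.

The average total variation is thus at most $1/2$. Integrating over $z$ finishes the proof. ∎

**Proof of Lemma 9.** Take the uniform law on the unit cube and $f(x)=\min(L,B)\,x^{(1)}$. Replace $x_{n+1}$ by an independent copy $x'$, keeping all other variables.

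Given both positions, the node is isolated in both graphs with probability at least $(1-C\alpha h^d)^n\ge e^{-2CD}$. On this event the two data sets coincide. Hence
$$\mathcal R(\hat f)\ge\tfrac14e^{-2CD}\,\mathbb E\big(f(x_{n+1})-f(x')\big)^2\gtrsim e^{-2CD}.\qquad∎$$

**Proof of Proposition 10.** *The model belongs to $\mathcal P$.* Both summands in $f/\kappa$ are bounded by $1$ and are $a$-Hölder with constant $1$ on the unit cube. Taking the closure adds a null set, so $p=\gamma^{-d}$ on $Q$.

Let $x$ lie in the island of a tile $S$, and let $r\le1$. If $\operatorname{diam}S>r$, shrinking the island toward $x$ gives a cube of side $\gamma r/\sqrt d$ inside $Q\cap B_r(x)$.

Otherwise, $S$ lies in a dyadic subcube of $[0,1]^d$ with diameter in $[r/2,r]$. That cube lies in $B_r(x)$ and is a union of tiles up to a null set, so $Q$ fills a fraction $\gamma^d$ of it. In both cases,
$$\operatorname{vol}(Q\cap B_r(x))\ge\big(\gamma r/(2\sqrt d)\big)^d.$$
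This extends to all $x\in Q$ by continuity.

*The first term.* An island in the slab $I\times[0,1]^{d-1}$ has diameter $\ell/8<h$. Its distance from the rest of $Q$ is at least $7\ell/16>h$. So, given that $x_{n+1}$ lies in this island, its position is uniform there and independent of the data.

About the center of the island, the centered linear part of $f$ is odd and the distance part is even. The two parts are therefore uncorrelated. By scaling, the distance part has variance $\asymp h^{2a}$. The slab has probability $t$, so $\mathcal R(\hat f)\gtrsim th^{2a}$.

*The second term.* Put
$$\delta_0=\min\Big\{\frac t2,\ \frac{\sigma}{2\kappa\sqrt{n\ell^d}}\Big\}\asymp\min(t,N^{-1/2}).$$
If $\delta_0<\ell$, then $\delta_0^2\lesssim h^{2a}$ and we are done. Otherwise, let $\delta\ge\ell$ be the largest power of two not exceeding $\delta_0$.

Cut $I$ into intervals of length $2\delta$. Pair each island over the left half of an interval with its translate by $\delta e_1$. These pairs are the sets $Z_s$, and $T$ exchanges the two islands of each pair by translation.

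Every $T_\theta$ preserves the uniform law $\mu$ on $Q$ and all edge probabilities. Thus all the models $\theta$ coincide, and (6) holds. Since $\mu(Z_s)=2\ell^d$ and $|f\circ T-f|=\kappa\delta$, condition (5) holds too. Lemma 8 gives $\mathcal R(\hat f)\ge t\kappa^2\delta^2/8$. ∎

**Proof of Theorem 12.** *Part 1.* Let $t_j$ be the largest power of two not exceeding $\omega(2^j)+j^{-2}$. This sequence is nonincreasing, and it is summable by Cauchy condensation. Choose $j_0$ so that $\sum_{j\ge j_0}t_j\le1$ and $t_j\ge2^{1-j}$ for all $j\ge j_0$.

Lay intervals $I_j$ of lengths $t_j$, $j\ge j_0$, end to end from $0$. They are dyadic, because their lengths are nonincreasing powers of two. Tile the slab over $I_j$ by cubes of side $2^{-j}$, and tile the remainder by any dyadic cubes.

For large $n$, the scale $\ell=2^{-j}$ of Proposition 10 satisfies $j\ge j_0$ and $2^j\le n$. Hence $t_j\ge\omega(n)/2$. Also $t_j^2\ge\frac14(\log_2n)^{-4}\ge1/N$. Proposition 10 gives the claim.

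*Part 2.* By (4),
$$N\mathcal R(\hat f_k)\lesssim(h/\tau_\star)^d+w_Q(n^{-\beta})+Ne^{-cN}.$$
The first and last terms are bounded by a constant times a negative power of $n$.

A given point belongs to the shell defining $w_Q(n^{-\beta})$ only for $n$ in an interval of the form $[u,3^{1/\beta}u]$. The sum of $1/n$ over such an interval is at most $1+\beta^{-1}\log3$. All the shells lie in a bounded neighborhood of $Q$. By Tonelli's theorem,
$$\sum_n\frac{w_Q(n^{-\beta})}n<\infty.$$

Thus $\sum_nN\mathcal R(\hat f_k)/n<\infty$. A positive lower limit would contradict $\sum_n\omega(n)/n=\infty$. ∎

### C. Necklaces and springs

Both constructions use the following check of Assumption 3.

**Lemma 15.** *Let $Q$ lie in a box $\Omega$ with sides in $[1/2,2]$. Suppose that every point of $\Omega$ is within $C_1h$ of $Q$, and that $\operatorname{vol}(Q\cap B_r(x))\ge c_1r^d$ for $x\in Q$ and $r\le h$. Then the same inequality holds for all $r\le1$, with a constant depending only on $d,c_1,C_1$.*

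**Proof.** Put $\rho=(C_1+1)h$. For $h\le r\le2\rho$, use the ball $B_h(x)$.

For larger $r$, the set $\Omega\cap B_{r/2}(x)$ has volume $\gtrsim r^d$. It therefore contains $\gtrsim(r/\rho)^d$ points at mutual distance greater than $2\rho$. The balls of radius $\rho$ around them are disjoint and lie in $B_r(x)$. Each contains volume at least $c_1h^d$ of $Q$. ∎

Both constructions also use the function
$$f_\Lambda(x)=\kappa\Lambda^{a-1}\operatorname{dist}(x^{(1)},\Lambda\mathbb Z),\qquad\Lambda\le1,$$
where $\kappa\le\min(L,B)$ is now a small constant to be chosen. It takes values in $[0,\kappa\Lambda^a/2]$ and is $\kappa\Lambda^{a-1}$-Lipschitz. It therefore satisfies Assumption 1.

**Proof of Theorem 13.** Put $\Lambda_1=(nh^{d-1})^{-1/(2a+1)}$. Since $N\ge1$, we have $\Lambda_1\le h^{1/3}$. The upper bound follows from Theorem 6 and part 2 of Lemma 7, with $k=\lceil\Lambda_1/h\rceil$. Lemma 9 gives the exponential term of the lower bound.

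*The domain.* Set
$$m=\lceil4/M\rceil,\qquad\ell=\frac h{\sqrt{m^2+1/2}},\qquad\varepsilon=\frac1{100m^2}.$$
A *bead* is a closed ball of radius $\varepsilon\ell$. Place beads at two kinds of points of $\ell\mathbb Z^d\cap[0,1]^d$:

- those with first coordinate $0$, which form the base;
- those whose other coordinates are all multiples of $(m+1)\ell$, which form necklaces parallel to $e_1$.

Let $\mu$ be uniform on the beads.

*The deformation.* Put $\Lambda=8\ell\lceil\Lambda_1/h\rceil$, which is at most $1$ for small $h$. Let $T$ translate the bead with center $z$ by $\varepsilon\operatorname{dist}(z^{(1)},\Lambda\mathbb Z)\,e_1$. Each $Z_s$ consists of the beads of one necklace with $z^{(1)}$ in one interval $(i\Lambda,(i+1)\Lambda)$.

Under $T_\theta$, the displacement along each necklace is an $\varepsilon$-Lipschitz function of $z^{(1)}$ that vanishes at the base. Centers on different necklaces stay at least $(m+1)\ell$ apart. Every other distance between centers is multiplied by a factor in $[1-\varepsilon,1+\varepsilon]$.

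In units of $\ell$, lattice distances are either at most $m$ or at least $\sqrt{m^2+1}$. Both numbers differ from $h/\ell$ by at least $1/(5m)$, which exceeds $\varepsilon(m+3)$. With the hard kernel, an edge probability thus depends only on the two beads involved, and not on $\theta$. So (6) holds.

Consecutive centers remain within $(1+\varepsilon)\ell\le Mh/2$ of each other. The deformed law is uniform, and Lemma 15 applies to its support. All these models therefore lie in $\mathcal P_{\rm chain}$.

*The bounds.* The position of $x_{n+1}$ within its bead is independent of the data. Taking $\theta=0$ and $f=\kappa\operatorname{dist}(\cdot,Q^c)^a$ gives the lower bound $h^{2a}$, as in Proposition 10.

It remains to treat $\Lambda_1\ge h$, in which case $\Lambda\asymp\Lambda_1$. Take $f=f_\Lambda$. Since $\mu(Z_s)\lesssim\Lambda h^{d-1}$, the left side of (5) is
$$\lesssim\kappa^2nh^{d-1}\Lambda^{2a+1}\asymp\kappa^2.$$
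So (5) holds for small $\kappa$.

The beads with $z^{(1)}\bmod\Lambda\in[\Lambda/8,\Lambda/4]$ have total mass $\gtrsim1$. They stay on an increasing part of $f_\Lambda$, so $f\circ T-f\ge\kappa\varepsilon\Lambda^a/8$ on them. Lemma 8 gives the lower bound $\Lambda_1^{2a}$. ∎

**Proof of Theorem 14.** *Parameters.* For a large constant $b_0\ge16$, set
$$\Lambda_2=\Big(\frac{h^4}{\alpha N^5}\Big)^{\frac1{6a+4}},\qquad l=16\lceil\Lambda_2/h\rceil,\qquad\Lambda=4lh,\qquad b=\big\lceil b_0(\alpha N^2l)^{1/3}\big\rceil.$$
The hypotheses give $h\le\Lambda_2\le h^{2/5}$ and $\alpha N^2\ge1$. Hence $\Lambda\asymp\Lambda_2$, $b\ge b_0$, and

$$\frac{\alpha N^2l}{b^3}\le b_0^{-3},\qquad Nlb\,\Lambda^{2a}\asymp1.\tag{7}$$

Moreover,
$$\alpha N^2\le(\alpha N^5)^{2/5}\le h^{8/5}\Lambda_2^{-4},$$
so $b^3\lesssim h^{3/5}\Lambda_2^{-3}\le h^{-12/5}$. For small $h$, we therefore have $\Lambda\le1$ and $(b+3)h\le1$.

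*The domain.* We describe the geometry in units of $h$, with coordinates $(\xi,\eta,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Put $I=l\lfloor1/\Lambda\rfloor$. In the $(\xi,\eta)$ plane, define rungs
$$R_i=[4i,4i+1]\times[0,b],\qquad0\le i\le I,$$
and, for $0\le i<I$, joints
$$J_i=[4i,4i+5]\times\begin{cases}[b-1,b]&i\text{ even},\\ [0,1]&i\text{ odd}.\end{cases}$$
A *spring* is the product of their union with $[0,1]^{d-2}$.

Choose a box $\Gamma\subset\mathbb R^{d-1}$, with sides in $[1/(2h),1/h]$, that is tiled by translates of $[0,b+3]\times[0,4]^{d-2}$. Place the corresponding translate of the spring over each tile, and add the base $[-1,0]\times\Gamma$.

Distinct springs are at least $3$ apart. Each is a polyhedral ball glued to the base along a rectangular face, so the whole domain is homeomorphic to a ball. Let $\mu$ be uniform on it.

*The deformation.* Take numbers $g_i\ge0$ with $g_{-1}=g_0=g_I=0$ and $|g_i-g_{i-1}|\le1/10$. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. Put
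$$\phi_i(\eta)=g_{i-1}+(g_i-g_{i-1})\begin{cases}\psi(\eta/b)&i\text{ even},\\ \psi(1-\eta/b)&i\text{ odd}.\end{cases}$$
Define a displacement $v$ of the spring by
$$v=(g_i,0,0)\ \text{ over }J_i,\qquad v=\big(\phi_i(\eta),\,-(\xi-4i)\phi_i'(\eta),\,0\big)\ \text{ over }R_i.$$
The formulas agree on overlaps. We claim that, for $z,z'$ in one spring,

$$\|v(z)-v(z')\|\le\tfrac15\|z-z'\|,\tag{8}$$

$$\big|\,\|z+v(z)-z'-v(z')\|-\|z-z'\|\,\big|\le Cb^{-2}\quad\text{if }\|z-z'\|<3,\tag{9}$$

where $C$ is absolute. There are three cases.

1. *The points lie over the same rung.* The planar Jacobian of $v$ is
$$\begin{pmatrix}0&\phi_i'\\-\phi_i'&-(\xi-4i)\phi_i''\end{pmatrix},\qquad\phi_i'=O(b^{-1}),\quad\phi_i''=O(b^{-2}).$$
Since the rung is convex, (8) holds for large $b_0$. If $w=z-z'$ has norm below $3$, then $v(z)-v(z')=Aw+O(b^{-2})$, where $A$ is skew-symmetric with norm $O(b^{-1})$. The identity $\|w+Aw\|^2=\|w\|^2+\|Aw\|^2$ gives (9).

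2. *They do not lie over a common rung, and their planar distance is below $3$.* Distinct rungs are at least $3$ apart, so one point lies over the part of some $J_i$ between the rungs. The other lies over $J_i$, or over $R_i\cup R_{i+1}$ within $4$ of the end attached to $J_i$. Since $b\ge16$, both are translated by $g_i$, and both claims hold.

3. *Their planar distance is at least $3$.* For $\xi\in[4i,4i+4)$, the first component of $v$ lies between $g_{i-1}$ and $g_i$. The first components thus differ by at most
$$\tfrac1{10}\big(|\xi-\xi'|/4+2\big)\le\tfrac1{10}\|z-z'\|.$$
The second components are $O(b^{-1})$, which gives (8).

Let $T=\mathrm{id}+v$ on every spring, with $g_i=\operatorname{dist}(i,l\mathbb Z)/10$ for $i\ge0$. Let each $Z_s$ be the part of one spring on which
$$4(jl+1)\le\xi<4(jl+l+1),$$
for some $0\le j<I/l$. On each spring, $T_\theta$ is again of the form above, with $g_i$ replaced by zero on some of the intervals $[jl,jl+l]$.

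*The deformed models are admissible.* The map $T_\theta$ preserves the $(\eta,\zeta)$ range of each spring. It fixes the points with $\xi<4$ and never decreases $\xi$. With (8), this shows that $T_\theta$ is a homeomorphism onto its image. It also shows that any two points of the domain at distance at least $3$ stay more than $1$ apart. Every closer pair satisfies (9).

Each point of the domain lies in a unit cube on which $T_\theta$ is bi-Lipschitz with constants $4/5$ and $6/5$. At every height $\eta$, the images of consecutive rungs remain within $5$ of each other. After scaling by $h$, Lemma 15 therefore applies in the box $h\big([-1,4I+2]\times\Gamma\big)$, with constants depending only on $d$. The density is at least $(5/6)^d/2$. With $f=f_\Lambda$, every model $\theta$ lies in $\mathcal P_{\rm ball}$.

*The edges.* By joint convexity of $H^2$ and the hypothesis on $K$,
$$H^2\big(\mathrm{Ber}(\alpha K(t)),\mathrm{Ber}(\alpha K(t'))\big)\le\alpha H^2\big(\mathrm{Ber}(K(t)),\mathrm{Ber}(K(t'))\big)\lesssim\alpha|t-t'|^2.$$
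By (9), the integral in (6) is $\lesssim\alpha b^{-4}h^d$. Also $\mu(Z_s)\lesssim lbh^d$. The left side of (6) is therefore at most $C\alpha N^2l/b^3$, with $C$ independent of $b_0$. By (7), condition (6) holds for large $b_0$.

*The labels.* By (7), the left side of (5) is $\lesssim\kappa^2Nlb\Lambda^{2a}\asymp\kappa^2$. So (5) holds for small $\kappa$.

The rungs with $i\bmod l\in[l/8,l/4]$ have total mass $\gtrsim1$. Their displacement in $\xi$ lies between $l/160$ and $l/40$, and they stay on an increasing part of $f_\Lambda$. Hence $f\circ T-f\gtrsim\Lambda^a$ on them. Lemma 8 gives $\mathcal R^*(\mathcal P_{\rm ball})\gtrsim\Lambda_2^{2a}$. ∎
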